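\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\tout}{\theta_{\mathrm{out}}}

\title{A Short Convergence Proof for\\ Stochastic Variance-Reduced Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{xu2019} that
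stochastic variance-reduced policy gradient (SVRPG) reaches
$\EE\|\nabla J\|^2\le\epsilon$ after $O(1/\epsilon^{5/3})$ trajectories. The
original proof relies on two second-order calculations, one for the expected
return $J$ and one for a R\'enyi divergence. We replace both by a single
inequality, which holds on every trajectory and follows from $|\tanh z|\le|z|$.
It bounds the importance-weighted gradient correction by the distance between
the two parameters times an affine function of the importance weight. The mean
of this affine function is a smoothness constant for $J$, and its second moment
controls the variance of SVRPG. A standard summation finishes the proof. We
recover the full theorem, with smaller constants and a weaker condition on the
mini-batch size.
\end{abstract}

\section{INTRODUCTION}

Policy gradient methods in reinforcement learning maximize the expected return
$J(\theta)$ of a parameterized policy by following gradients estimated from
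sampled trajectories. Since $J$ need not be concave, the usual target is a point
with $\EE\|\nabla J(\theta)\|^2\le\epsilon$. Stochastic gradient ascent with the
REINFORCE \citep{williams1992} or GPOMDP \citep{baxter2001} estimator finds one
using $O(1/\epsilon^2)$ trajectories.

\citet{papini2018} introduced SVRPG by adapting the SVRG method of
\citet{johnson2013} to this setting. The distribution of the data moves with the
policy, so the correction term of SVRG must carry an importance weight $\omega$,
which adds variance of its own. \citet{xu2019} proved that SVRPG nevertheless
needs only $O(1/\epsilon^{5/3})$ trajectories. Their proof has three parts. The
first bounds the Hessian of $J$. The second, their key lemma, shows that
$\Var(\omega)$ is at most a constant times the squared distance between the two
parameters. It writes the variance in terms of a R\'enyi divergence
\citep{cortes2010}, differentiates twice under the integral sign, and applies
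Taylor's theorem. The third sums over an epoch, using Young's inequality with a
time-dependent parameter as in \citet{li2018}. Simpler ways to do the third part
are now standard, but later analyses continue to invoke the second. This
suggests a question:

\begin{center}
\textit{Can the theorem be proved without computing the Hessian of any integral?}
\end{center}

It can. The idea is to bound $|\omega-1|$ by a quantity that still contains
$\omega$. For every $\omega>0$,
\begin{equation}\label{eq:tanh}
 |\omega-1|=(1+\omega)\,\big|\tanh\big(\tfrac12\log\omega\big)\big|
 \le\frac{1+\omega}{2}\,|\log\omega| .
\end{equation}
This is the classical inequality between the logarithmic and arithmetic means
\citep[see][]{carlson1972}. When the score of the policy is bounded,
$|\log\omega|$ is at most a constant times the parameter distance. The other
factor, $(1+\omega)/2$, has mean $1$ and variance $\Var(\omega)/4$. Taking a
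first moment therefore gives the smoothness of $J$, with exactly the constant of
\citet{xu2019}, and taking a second moment gives the variance bound. No result
of that paper is used in our proofs.

\medskip\noindent\textbf{Notation} We write $\|\cdot\|$ for the Euclidean norm
and the associated operator norm. For a random vector $X$, we let
$\Var(X)=\EE\|X-\EE X\|^2$. A subscript $\theta$ on $\EE$ or $\Var$ means that
the trajectory is drawn from the policy $\pi_\theta$, with all parameters held
fixed.

\section{ADDITIONAL RELATED WORK}

The key lemma of \citet{xu2019} reappears as Lemma B.1 of \citet{xu2020} and is
used, for example, by \citet{ding2022}. The closest work to ours is that of
\citet{zhang2021}, who observed for softmax policies that $\log\omega$ is at
most a constant times the parameter distance. For general bounded scores, see
\citet[Lemma A.1]{guidobene2025}. We use the same observation.
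\citet{zhang2021} exponentiate it, truncate the steps to keep the exponential
bounded, and then appeal to the lemma of Xu et al.\ for the quadratic variance
bound. Inequality \eqref{eq:tanh} makes that lemma unnecessary.

Recursive estimators achieve the better complexity $O(1/\epsilon^{3/2})$
\citep{xu2020,gargiani2022}. \citet{paczolay2024} and \citet{cesani2026} also
dispense with the assumption on $\Var(\omega)$, by sampling from a mixture of
two policies. Like us, they organize the analysis around a mean-square Lipschitz
property of the correction term. These results concern other algorithms, and do
not give the theorem for SVRPG.

We claim no novelty for the optimization part of our proof. The ascent
inequality \eqref{eq:ascent} is familiar from the analyses of SARAH
\citep{nguyen2017} and PAGE \citep{li2021}. Bounding the distance to the
snapshot by the intervening steps is a standard device for nonconvex SVRG
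\citep[see][]{allenzhu2016}, and \citet{li2022} have already simplified the
analysis of \citet{li2018}. The elementary bounds on the gradient estimator go
back to \citet{papini2018}, and the decompositions in \eqref{eq:error} and
\eqref{eq:split} are those of \citet{xu2019}. What we add is
Lemma~\ref{lem:key} and its use for both smoothness and variance, of which we
know no earlier instance.

\section{PRELIMINARIES}

\textbf{Markov Decision Process:} An agent starts in a state $x_0\sim\rho$. At
step $h$ it draws an action $a_h\sim\pi_\theta(\cdot|x_h)$, where
$\theta\in\RR^d$, earns a reward $r_h=r(x_h,a_h)\in[0,R]$ with $R>0$, and moves
to $x_{h+1}\sim P(\cdot|x_h,a_h)$. A trajectory $\tau$ consists of $H$ such
steps. For a discount factor $\gamma\in(0,1)$, its density and return are
\[
 p(\tau|\theta)=\rho(x_0)\prod_{h=0}^{H-1}\pi_\theta(a_h|x_h)P(x_{h+1}|x_h,a_h),
 \qquad
 \cR(\tau)=\sum_{h=0}^{H-1}\gamma^h r_h .
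\]
The objective is $J(\theta)=\EE_\theta[\cR(\tau)]\in[0,R/(1-\gamma)]$, and we
set $J^*=\sup_\theta J(\theta)$.

\medskip\noindent\textbf{Policy Gradients:} Both estimators under consideration
have the form
\begin{equation}\label{eq:g}
 g(\tau|\theta)=\sum_{h=0}^{H-1}c_h(\tau)\,\nabla_\theta\log\pi_\theta(a_h|x_h),
 \qquad |c_h(\tau)|\le\frac{R+|b|}{1-\gamma}.
\end{equation}
REINFORCE with constant baseline $b$ has $c_h=\cR(\tau)-b$. GPOMDP with
baselines $b_0,\dots,b_{H-1}$ has $c_h=\sum_{k=h}^{H-1}(\gamma^kr_k-b_k)$, and
in this case $b$ denotes any number with
$\sum_k|b_k|\le|b|/(1-\gamma)$.\footnote{\citet{xu2019} leave the relation
between $b$ and the $b_k$ implicit. We use it only to show that $g$ is bounded
by $C_g$ and is $L_g$-Lipschitz in $\theta$, with the constants
\eqref{eq:constants}. Our proof therefore covers every convention under which
these two bounds, which they also state, are valid.}
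Both estimators are unbiased:
\begin{equation}\label{eq:unbiased}
 \EE_\theta[g(\tau|\theta)]=\nabla J(\theta).
\end{equation}
This is classical \citep{williams1992,baxter2001}, and we recall the reason at
the end of Section~\ref{sec:technical}.

\section{ALGORITHM}

For two parameters $\theta'$ and $\theta$, define the importance weight and the
correction
\[
 \omega(\tau|\theta',\theta)=\frac{p(\tau|\theta')}{p(\tau|\theta)}
 =\prod_{h=0}^{H-1}\frac{\pi_{\theta'}(a_h|x_h)}{\pi_\theta(a_h|x_h)},
 \qquad
 D(\tau|\theta',\theta)=\omega(\tau|\theta',\theta)\,g(\tau|\theta')-g(\tau|\theta).
\]
The policies are positive by Assumption~\ref{as:score} below, so a change of
measure and \eqref{eq:unbiased} give
\begin{equation}\label{eq:means}
 \EE_\theta[\omega(\tau|\theta',\theta)]=1,
 \qquad
 \EE_\theta[D(\tau|\theta',\theta)]=\nabla J(\theta')-\nabla J(\theta).
\end{equation}
SVRPG, shown in Algorithm~\ref{alg:svrpg}, estimates the gradient at a snapshot
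once per epoch. It then uses $D$ to carry this estimate over to the current
iterate.

\begin{algorithm}[ht]
\caption{SVRPG \citep{papini2018}}\label{alg:svrpg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} starting point $\tth^0$, step size $\eta>0$, positive
integers $S,m,N,B$
\FOR{$s=0,\dots,S-1$}
\STATE Draw $\tau_1,\dots,\tau_N$ independently from $p(\cdot|\tth^s)$
\STATE $\mu_s=\frac1N\sum_{i=1}^N g(\tau_i|\tth^s)$ and $\theta_0^{s+1}=\tth^s$
\FOR{$t=0,\dots,m-1$}
\STATE Draw new $\tau_1,\dots,\tau_B$ independently from
$p(\cdot|\theta_t^{s+1})$
\STATE $v_t^{s+1}=\mu_s-\frac1B\sum_{j=1}^B D(\tau_j|\tth^s,\theta_t^{s+1})$
\STATE $\theta_{t+1}^{s+1}=\theta_t^{s+1}+\eta v_t^{s+1}$
\ENDFOR
\STATE $\tth^{s+1}=\theta_m^{s+1}$
\ENDFOR
\STATE \textbf{Output:} $\tout=\theta_t^{s+1}$, with $(s,t)$ uniform over
$0\le s<S$, $0\le t<m$
\end{algorithmic}
\end{algorithm}

The output rule above is the one analyzed in the proof of \citet{xu2019}. Their
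pseudocode also admits the end points $\theta_m^0:=\tth^0$,
$\theta_m^1,\dots,\theta_m^S$ as candidates in the uniform draw. We call this
the \emph{extended output rule}, and we cover it too.

\section{THEORY}

We work under the three assumptions of \citet{xu2019}.

\begin{assumption}\label{as:score}
For all $x$ and $a$, the function $\theta\mapsto\log\pi_\theta(a|x)$ is finite
and twice differentiable on $\RR^d$. Its gradient has norm at most $G$ and its
Hessian has norm at most $M$, where $G,M>0$.
\end{assumption}

\begin{assumption}\label{as:var}
For some $\sigma>0$ and all $\theta$, we have
$\Var_\theta(g(\tau|\theta))\le\sigma^2$.
\end{assumption}

\begin{assumption}\label{as:weight}
For some $W<\infty$, each pair $(\theta',\theta)=(\tth^s,\theta_t^{s+1})$ used
by Algorithm~\ref{alg:svrpg} satisfies
$\Var_\theta(\omega(\tau|\theta',\theta))\le W$.
\end{assumption}

We keep their constants
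\begin{equation}\label{eq:constants}
 C_g=\frac{HG(R+|b|)}{1-\gamma},\qquad
 L_g=\frac{HM(R+|b|)}{1-\gamma},\qquad
 L=\frac{HR(M+HG^2)}{1-\gamma},
\end{equation}
and introduce one more,
\[
 K=(L_g+HGC_g)^2+\frac W4\,(HGC_g)^2 .
\]
The following proposition holds the two estimates that the convergence proof
needs.

\begin{proposition}\label{prop:moments}
Under Assumption~\ref{as:score}, the following hold for all
$\theta',\theta\in\RR^d$.
\begin{itemize}
\item[(i)] $\|\nabla J(\theta')-\nabla J(\theta)\|\le L\|\theta'-\theta\|$.
\item[(ii)] If $\Var_\theta(\omega(\tau|\theta',\theta))\le W$, then
$\EE_\theta\|D(\tau|\theta',\theta)\|^2\le K\|\theta'-\theta\|^2$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:score}--\ref{as:weight} hold. If $\eta\le1/(4L)$ and
$B\ge K\eta^2m^2$, then
\[
 \EE\|\nabla J(\tout)\|^2\le\frac{2\,(J^*-J(\tth^0))}{\eta Sm}+\frac{\sigma^2}{N}.
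\]
\end{theorem}

A comparison of constants gives the original statement.

\begin{corollary}[Main theorem of \citealp{xu2019}]\label{cor:original}
Let Assumptions~\ref{as:score}--\ref{as:weight} hold, and put
$C_\omega=H(2HG^2+M)(W+1)$. If
\begin{equation}\label{eq:original}
 \eta\le\frac1{4L}
 \qquad\text{and}\qquad
 \frac{B}{m^2}\ge\frac{3(C_\omega C_g^2+L_g^2)}{2L^2},
\end{equation}
then, under either output rule,
\[
 \EE\|\nabla J(\tout)\|^2\le\frac{8\,(J^*-J(\tth^0))}{\eta Sm}+\frac{6\sigma^2}{N}.
\]
\end{corollary}

\begin{corollary}\label{cor:complexity}
Let Assumptions~\ref{as:score}--\ref{as:weight} hold and let $0<\epsilon\le1$.
With $\eta=1/(4L)$ and suitable $N=O(1/\epsilon)$, $B=O(1/\epsilon^{2/3})$ and
$m=O(1/\epsilon^{1/3})$, Algorithm~\ref{alg:svrpg} attains
$\EE\|\nabla J(\tout)\|^2\le\epsilon$ using $O(1/\epsilon^{5/3})$ trajectories.
\end{corollary}

\begin{table}[ht]
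\centering
\caption{The three parts of the proof.}\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{PART} & \citet{xu2019} & This paper\\
\midrule
Smoothness of $J$ & Hessian of $J$ & first moment of \eqref{eq:key}\\
Variance of the correction & Taylor expansion of a R\'enyi divergence
 & second moment of \eqref{eq:key}\\
Sum over an epoch & time-dependent Young inequality & Cauchy--Schwarz (standard)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:compare} compares the two proofs. Avoiding Taylor's theorem has
a further benefit. The remainder in the original proof is evaluated at a point
between $\tth^s$ and $\theta_t^{s+1}$, so the bound $W$ is needed at parameters
that the algorithm may never visit. Here it is needed only at the pairs the
algorithm uses.
\end{remark}

\section{PROOF OF THE MAIN THEORY}

\subsection{PROOF OF MAIN THEORETICAL RESULTS}

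Both parts of Proposition~\ref{prop:moments} come from the next lemma, which
involves no expectation. The lemma and the proposition are proved in
Section~\ref{sec:technical}.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{as:score}, for every trajectory $\tau$ and all
$\theta',\theta\in\RR^d$,
\begin{equation}\label{eq:key}
 \|D(\tau|\theta',\theta)\|\le\Lambda\,\|\theta'-\theta\|,
 \qquad\text{where}\quad
 \Lambda=L_g+HGC_g\,\frac{1+\omega(\tau|\theta',\theta)}{2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an epoch and drop its index, so that $\theta_0=\tth$ and
$\theta_{t+1}=\theta_t+\eta v_t$. Let $e_t=v_t-\nabla J(\theta_t)$. All second
moments below are finite, because $g$ is bounded and each weight has second
moment at most $1+W$.

By Proposition~\ref{prop:moments}(i),
$J(\theta_{t+1})-J(\theta_t)\ge
\eta\langle\nabla J(\theta_t),v_t\rangle-\frac12L\eta^2\|v_t\|^2$. Substituting
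$2\langle\nabla J(\theta_t),v_t\rangle
=\|\nabla J(\theta_t)\|^2+\|v_t\|^2-\|e_t\|^2$ and using $L\eta\le1/4$, we get
\begin{equation}\label{eq:ascent}
 \|\nabla J(\theta_t)\|^2+\frac34\|v_t\|^2
 \le\frac2\eta\big(J(\theta_{t+1})-J(\theta_t)\big)+\|e_t\|^2 .
\end{equation}

Condition on everything drawn before the $t$-th mini-batch, which fixes $\tth$,
$\mu$ and $\theta_t$. By \eqref{eq:means}, the conditional mean of $e_t$ is
$\mu-\nabla J(\tth)$. Its conditional variance is that of an average of $B$
independent copies of $D(\tau|\tth,\theta_t)$, which is at most
$K\|\theta_t-\tth\|^2/B$ by Proposition~\ref{prop:moments}(ii). Also
$\EE\|\mu-\nabla J(\tth)\|^2\le\sigma^2/N$, by \eqref{eq:unbiased} and
Assumption~\ref{as:var}. Hence
\begin{equation}\label{eq:error}
 \EE\|e_t\|^2
 \le\frac{\sigma^2}{N}+\frac KB\,\EE\|\theta_t-\tth\|^2
 \le\frac{\sigma^2}{N}+\frac{t}{m^2}\sum_{k=0}^{m-1}\EE\|v_k\|^2 .
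\end{equation}
The last step applies Cauchy--Schwarz to $\theta_t-\tth=\eta\sum_{k<t}v_k$ and
uses $K\eta^2/B\le1/m^2$.

Now take expectations in \eqref{eq:ascent}, insert \eqref{eq:error}, and sum
over $0\le t<m$. Since $\sum_{t<m}t/m^2\le1/2$, each $\EE\|v_k\|^2$ has
coefficient $3/4$ on the left and at most $1/2$ on the right. We move these
terms to the left and sum over the epochs. The values of $J$ telescope, leaving
\begin{equation}\label{eq:total}
 \sum_{s=1}^{S}\sum_{t=0}^{m-1}
 \EE\Big[\|\nabla J(\theta_t^{s})\|^2+\frac14\|v_t^{s}\|^2\Big]
 \le\frac{2\,(J^*-J(\tth^0))}{\eta}+\frac{Sm\sigma^2}{N}.
\end{equation}
Dividing by $Sm$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $C_\omega\ge2(W+1)H^2G^2$, we have
\[
 K\le2L_g^2+(2+W/4)H^2G^2C_g^2\le2(C_\omega C_g^2+L_g^2).
\]
Thus \eqref{eq:original} implies $K\eta^2m^2\le B/12$, and
Theorem~\ref{thm:main} applies.

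The extended output rule selects each of the $Sm$ iterates in \eqref{eq:total}
with probability at most $2/(Sm)$, since a snapshot may be listed twice. The
only other candidate is $\theta_m^S$. It is selected with probability at most
$1/(Sm)$, and Proposition~\ref{prop:moments}(i) with $L\eta\le1/4$ gives
\[
 \|\nabla J(\theta_m^S)\|^2
 \le2\|\nabla J(\theta_{m-1}^S)\|^2+\frac18\|v_{m-1}^S\|^2 .
\]
So $Sm\,\EE\|\nabla J(\tout)\|^2$ is at most four times the left side of
\eqref{eq:total}. This gives the claim, with $4\sigma^2$ in place of
$6\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Choose
\[
 m=\lceil\epsilon^{-1/3}\rceil,\qquad
 B=\lceil K\eta^2m^2\rceil,\qquad
 N=\Big\lceil\frac{2\sigma^2}{\epsilon}\Big\rceil,\qquad
 S=\Big\lceil\frac{4R}{(1-\gamma)\eta m\epsilon}\Big\rceil .
\]
Each term in the bound of Theorem~\ref{thm:main} is then at most $\epsilon/2$.
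There are $S=O(1/\epsilon^{2/3})$ epochs, and each draws $N+mB=O(1/\epsilon)$
trajectories.
\end{proof}

\subsection{PROOF OF TECHNICAL LEMMAS}\label{sec:technical}

Here we abbreviate $\omega=\omega(\tau|\theta',\theta)$,
$D=D(\tau|\theta',\theta)$ and $\delta=\|\theta'-\theta\|$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Assumption~\ref{as:score}, each $\log\pi_\theta(a_h|x_h)$ is $G$-Lipschitz in
$\theta$, and its gradient is $M$-Lipschitz with norm at most $G$. Summing over
the $H$ steps and using \eqref{eq:g}, we obtain
\[
 |\log\omega|\le HG\delta,\qquad
 \|g(\tau|\theta')\|\le C_g,\qquad
 \|g(\tau|\theta')-g(\tau|\theta)\|\le L_g\delta .
\]
By \eqref{eq:tanh}, the first bound gives
$|\omega-1|\le\frac{1+\omega}{2}HG\delta$. Therefore
\begin{equation}\label{eq:split}
 \|D\|=\big\|g(\tau|\theta')-g(\tau|\theta)+(\omega-1)\,g(\tau|\theta')\big\|
 \le L_g\delta+\frac{1+\omega}{2}\,HG\delta\,C_g ,
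\end{equation}
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
The factor $\Lambda$ is affine in $\omega$, and $\EE_\theta[\omega]=1$. Hence
\[
 \EE_\theta[\Lambda]=L_g+HGC_g,\qquad
 \Var_\theta(\Lambda)=\frac14(HGC_g)^2\,\Var_\theta(\omega).
\]
For (i), \eqref{eq:means} and Lemma~\ref{lem:key} give
$\|\nabla J(\theta')-\nabla J(\theta)\|\le\EE_\theta\|D\|\le(L_g+HGC_g)\delta$.
The left side does not depend on the estimator, so we may apply this to
REINFORCE with $b=0$, for which $L_g+HGC_g=L$. For (ii), Lemma~\ref{lem:key}
gives
\[
 \EE_\theta\|D\|^2\le\big((\EE_\theta[\Lambda])^2+\Var_\theta(\Lambda)\big)\,\delta^2
 \le K\delta^2. \qedhere
\]
\end{proof}

For completeness, we recall why the classical identity \eqref{eq:unbiased}
holds. When $\delta\le1$, the bound $|\log\omega|\le HG\delta$ gives
$\|\nabla_{\theta'}p(\tau|\theta')\|\le HGe^{HG}p(\tau|\theta)$. We may thus
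differentiate $J$ under the integral sign, which yields
\[
 \nabla J(\theta)=\sum_{h=0}^{H-1}
 \EE_\theta\big[\cR(\tau)\,\nabla_\theta\log\pi_\theta(a_h|x_h)\big].
\]
Differentiating $\int\pi_\theta(a|x)\,\mathrm{d}a=1$ in the same way shows that
$\nabla_\theta\log\pi_\theta(a_h|x_h)$ has mean zero given
$(x_0,a_0,\dots,x_h)$. For both estimators, $\cR(\tau)-c_h(\tau)$ is a bounded
function of that history. So $\cR(\tau)$ can be replaced by $c_h(\tau)$ in the
$h$-th term, which is \eqref{eq:unbiased}.

\begin{remark}
The key lemma of \citet{xu2019} states that
$\Var_\theta(\omega)\le C_\omega\delta^2$. We did not need it, but it follows at
once, with a smaller constant that does not involve $M$. If
$\Var_\theta(\omega)\le W$, then \eqref{eq:tanh} gives
\[
 \Var_\theta(\omega)=\EE_\theta\big[(\omega-1)^2\big]
 \le H^2G^2\delta^2\,\EE_\theta\Big[\Big(\frac{1+\omega}{2}\Big)^2\Big]
 \le\Big(1+\frac W4\Big)H^2G^2\delta^2 .
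\]
\end{remark}

\section{CONCLUSIONS}

We proved the convergence theorem of \citet{xu2019} for SVRPG from one
inequality on individual trajectories and a standard summation. The first two
moments of that inequality take the place of the Hessian bound for the return
and the expansion of the R\'enyi divergence. Proposition~\ref{prop:moments}
concerns an arbitrary pair of parameters, so it can serve the same purpose for
other methods that use this importance-weighted correction. Like the original
theorem, ours assumes that the importance weights have bounded variance along
the run. We do not address whether unmodified SVRPG keeps its rate without that
assumption.

\end{document}
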